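\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Price of Advice in Multi-Advisor Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-advisor reinforcement learning solves a fruit collection task by giving each fruit location its own table of action values and acting on the sum of the tables. The known methods for computing these tables all have flaws. We show that no method is near-optimal in general. There are deterministic, reversible mazes with three actions on which every choice of tables is slower than optimal by a factor $\Omega(\log k/\log\log k)$ from some state with at most $k$ fruits. This holds even if the tables are designed jointly, with full knowledge of the maze and unlimited precision. The bound is tight up to the $\log\log k$ factor: \textit{egocentric} planning with a small discount factor loses only $O(\log k)$ on every maze. The proof shows that advice which avoids attractors can be forced to behave like the nearest neighbour rule. The lower bound extends to voting, maximum and Boltzmann aggregators, and to advisors that watch several fruits.
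\end{abstract}

\section{Introduction}
Picture a courier who takes directions from her customers. Each of them knows the town and sees where she is, but does not know who else is waiting. At every crossing they score the streets, and she takes the street with the best total. They may agree beforehand on any scoring convention. Is there a convention that gives her a short route, whoever turns out to be waiting?

This is the design problem of Multi-Advisor Reinforcement Learning \citep[MAd-RL,][]{Laroche2017}, on the task that serves as its standard benchmark. The customers are advisors, each in charge of one fruit, and the convention is a planning method. \citet{Laroche2017} examine three methods. \textit{Egocentric} planning creates \emph{attractors}, where the agent stalls, unless its discount factor is small. \textit{Agnostic} planning can be far from optimal. \textit{Empathic} planning is optimal when every advisor sees the whole state, but they give no guarantee for local states, which are the main reason to decompose. These findings leave open whether the fault lies with the three methods or with the architecture.

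We show that it lies with the architecture, and we determine the loss up to a doubly logarithmic factor. Section~\ref{sec:model} defines the \emph{price} of a family of local tables: the worst ratio between its collection time and the optimal one, over states with at most $k$ fruits. Section~\ref{sec:planning} establishes
\[
\Omega\!\left(\frac{\log k}{\log\log k}\right)\;\le\;\sup_{\text{mazes}}\;\inf_{\text{tables }Q}\;\price_k(Q)\;\le\;O(\log k).
\]
The upper bound is achieved by \textit{egocentric} planning and has a short proof. The lower bound is our main result. It assumes nothing about how the tables are obtained, so it covers every planning method and every learning algorithm. For comparison, a central planner loses at most a factor $2$ by walking around a minimum spanning tree.

\citet{Laroche2017} show that myopia, in the form of a small discount factor, is sufficient to remove attractors. The main step of our proof is a converse that holds for arbitrary tables. On suitable mazes, if the advice has no attractor and leads directly to any single nearby fruit, then fruits can be placed so that it treats them myopically.

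\section{Related work}
\textbf{Reward decomposition} --
Acting on a sum of local values goes back at least to \citet{Karlsson1997}. \citet{Russell2003} show that locally greedy learners can be globally suboptimal. \citet{vanSeijen2016,vanSeijen2017} obtain strong empirical results with one learner per fruit. The closest theoretical work is that of \citet{Zahavy2020}, who bound the discounted return of policies that choose the next fruit from the optimal local values at the current state. Their impossibility results rest on missing information, since those values do not reveal the distances between fruits. They do not apply to tables designed for the maze, which is the case studied here. We also measure collection time rather than discounted return.

\textbf{Travelling salesman heuristics} --
Two classical heuristics are special cases of summed advice. The nearest neighbour rule has ratio $\Theta(\log k)$ \citep{Rosenkrantz1977,Hougardy2015}, even on trees \citep{Fritsch2021}. A universal tour heads for the fruits in an order fixed in advance \citep{Platzman1989}. \citet{Gorodezky2010} and \citet{Bhalgat2011} prove lower bounds for universal tours with random walks on Ramanujan graphs, and we borrow this choice of graphs. Each of these bounds is sharper than ours for its own heuristic. None covers priorities that vary arbitrarily with the position, or fruits whose pulls add up. We know of no earlier superconstant lower bound on the collection time of arbitrary summed advice.

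The difficulty of improving on the nearest neighbour rule does not by itself suggest such a bound. In online graph exploration, where the agent has a memory but no map, its guarantee stood from 1977 until 2026, and a constant ratio has now been obtained \citep{Baligacs2026}.

\textbf{Orders and drift} --
\citet{Erschler2020} study which metric spaces have efficient orders, and already use a three-way junction as an obstruction. Our Lemma~\ref{lem:drift} is related in spirit to the absence of drift for symmetric random walks on the homeomorphisms of the line \citep{Deroin2013}. We prove the finite, quantitative statement that we need directly.

\section{Multi-advisor fruit collection}
\label{sec:model}
\textbf{Mazes} --
A \emph{maze} is a finite connected undirected graph, whose vertices are called cells, together with an action set $\mathcal{A}$ of size at least two. At a cell, one action follows each incident edge, and any other action leaves the agent in place. The graph distance is $d$. A \emph{state} $(v,S)$ consists of the agent's cell $v$ and the set $S\not\ni v$ of cells holding a fruit. A fruit is eaten when its cell is entered. We write $\OPT(v,S)$ for the least number of steps needed to eat all the fruits. This is the objective that \citet{Laroche2017} call TSP.

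\textbf{Advice} --
Advisor $j$ sees the agent's cell and whether cell $j$ holds a fruit. As in \citet{Laroche2017}, it is inactive when that fruit is absent. An \emph{advice} $Q$ is therefore any family of real numbers $Q_j(v,a)$. The aggregator plays
\[
f_\Sigma(v,S)=\argmax_{a\in\mathcal{A}}\sum_{j\in S}Q_j(v,a),
\]
with ties broken by a fixed order on the actions. Let $T_Q(v,S)$ be the number of steps it takes to eat all the fruits, which may be infinite.

\begin{definition}
The price of advice $Q$ for $k$ fruits is
\[
\price_k(Q)=\max_{(v,S):\,1\le |S|\le k}\ \frac{T_Q(v,S)}{\OPT(v,S)}.
\]
\end{definition}

We may assume that the maximising action is always unique. Indeed, adding to every table a sufficiently small bonus that reflects the tie-breaking order changes no decision.

\textbf{Other aggregators} --
Since the tables are arbitrary, several other aggregators reduce to $f_\Sigma$. Advisor weights can be absorbed into the tables. For plurality or Borda voting, replace each table by its ballots. For the maximum aggregator $\argmax_a\max_{j\in S}Q_j(v,a)$ of \citet{Barreto2017}, rank the entries at each cell and replace the $i$-th smallest by $2^i$.

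\textbf{Trees} --
Well designed advice can do much better than the nearest neighbour rule. Take a rooted tree with $n$ cells. Let advisor $j$ give $n$ to a move towards $j$ that goes down, $1$ to a move towards $j$ that goes up, and $0$ to the other actions. The agent then leaves a subtree only once it is empty. It uses only the edges that connect $S\cup\{v\}$, each at most twice, so the price is at most $2$.

\section{The price of planning methods}
\label{sec:planning}
This section first bounds the price of \emph{egocentric} planning, and then shows that no planning method does much better.

\subsection{\emph{Egocentric} planning}
Let $v^a$ be the cell reached from $v$ by action $a$. With a unit reward per fruit and discount factor $\gamma$, \emph{egocentric} planning gives $Q^{ego}_j(v,a)=\gamma^{d(v^a,j)}$.

\begin{theorem}
\label{th:ego}
If $0<\gamma<1/(|\mathcal{A}|-1)$, then $\price_k(Q^{ego})\le C\,(2+\ln k)$ on every maze, where $C$ depends only on $\gamma$ and $|\mathcal{A}|$. For $\gamma=|\mathcal{A}|^{-2}$ one can take $C=3$.
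\end{theorem}

The proof (Appendix~\ref{app:ego}) combines a quantitative form of the no-attractor computation of \citet[Theorem~4]{Laroche2017} with a packing argument in the style of \citet{Rosenkrantz1977}.

\subsection{Arbitrary planning}

\begin{theorem}
\label{th:main}
There is a constant $c>0$ such that, for every sufficiently large $k$, there is a maze with three actions on which every advice $Q$ satisfies
\[
\price_k(Q)\ \ge\ c\,\frac{\log k}{\log\log k}.
\]
\end{theorem}

The proof uses only one feature of the architecture: inside a corridor, the direction of travel is the sign of a sum over the remaining fruits.

\begin{definition}
A one-way rule on a graph $G$ gives a real number $z_e(j)$ to each directed edge $e$ and vertex $j$, with $z_{\bar e}(j)=-z_e(j)$ for the reverse edge $\bar e$. A walker may, but need not, collect the fruit at its current vertex. Its walk is obedient if it crosses a directed edge $e$ only when $\sum_{j\in S}z_e(j)>0$, where $S$ is the set of fruits remaining at that time.
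\end{definition}

A connected cubic graph is \emph{non-bipartite Ramanujan} if all its adjacency eigenvalues other than $3$ have absolute value at most $2\sqrt2$. Such graphs exist with arbitrarily large girth \citep{Morgenstern1994}.

\begin{theorem}
\label{th:oneway}
Let $\rho$ be a sufficiently large power of two, and let $L=\rho^{100\rho}$. Let $G$ be a cubic non-bipartite Ramanujan graph of girth at least $10\rho L$. For every one-way rule on $G$, there is a state $(v,S)$ with $1\le|S|\le 3L^2$ from which every obedient walk collecting $S$ has length at least $\frac{\rho}{12}\OPT_G(v,S)$.
\end{theorem}

The conclusion includes the case where no obedient walk collects $S$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\rho$ be the largest power of two with $3\rho^{200\rho}\le k$, so that $\rho=\Omega(\log k/\log\log k)$. Take $G$ as in Theorem~\ref{th:oneway}, and form a maze by inserting a cell $c_e$ in the middle of each edge $e$. Given $Q$, put
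\[
z_e(j)=Q_j(c_e,\text{forward along }e)-Q_j(c_e,\text{backward along }e).
\]
When the fruits lie on vertices of $G$, the edges that the agent crosses completely form an obedient walk. All distances are doubled, so $\price_k(Q)\ge\rho/12$.
\end{proof}

Theorem~\ref{th:oneway} is proved in Appendix~\ref{app:oneway}. The hard state consists of a path of length $L$, the \emph{spine}, with fruits at the ends of short side branches. One trip along the spine collects them all, but an obedient walk travels the spine $\rho$ times.

This state lies inside a tree, where a price of $2$ is possible. The advice for trees relies on a consistent direction, `up', and the proof must show that an expander has no substitute for it. There are four steps.
\begin{enumerate}
\item Without attractors, pulls felt on different edges can be put on a common scale, on which a fruit grows stronger as it is approached (Lemma~\ref{lem:levels}).
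\item Along a random path of length $L$, this scale drifts by less than can be made up on a side branch of length $O(L^{0.9})$ (Lemma~\ref{lem:drift}).
\item Hence a side branch of length at most $r+O(L^{0.9})$ can reach a fruit that is outweighed, at every vertex of the spine, by any fruit within distance $r$ of that vertex (Lemmas~\ref{lem:light} and~\ref{lem:myopia}). The advice is myopic on such fruits.
\item We place these fruits in $\rho$ families, each sparser and further from the spine than the previous one, as in the bad examples for the nearest neighbour rule. Each family costs one trip.
\end{enumerate}

\subsection{Random aggregators and larger advisors}
Two natural remedies are to add noise and to let an advisor watch several fruits. The \emph{Boltzmann} aggregator plays each action with probability proportional to the exponential of its summed value. Its price is defined with the expected collection time.

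In an \emph{$N$-grouped} advice, each advisor watches at most $N$ cells and each cell is watched by at most $N$ advisors. An advisor's values may depend arbitrarily on the agent's cell and on which of its cells hold a fruit. It is inactive when none does.

\begin{theorem}
\label{th:ext}
There is a constant $c>0$ such that, for every $N$ and every sufficiently large $k$, there is a maze with four actions on which every $N$-grouped advice has price at least $c\log k/\log\log k$, under both $f_\Sigma$ and the Boltzmann aggregator.
\end{theorem}

The proof is in Appendix~\ref{app:ext}.

\section{Conclusion and discussion}
The best guarantee that a planning method can offer on fruit collection is logarithmic in the number of fruits, up to a $\log\log k$ factor. \emph{Egocentric} planning with a small discount factor already offers it. In particular, the optimality of \emph{empathic} planning on the full state space does not carry over to the usual local states, even within a constant factor, whatever tables its training produces.

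The result has limits. We have not removed the $\log\log k$ gap. Our mazes are expanders whose size is exponential in a power of $k$, and the hard state, including the starting cell, depends on the advice. The theorems therefore do not contradict the good results reported on small grids with random fruits. They leave open the price on planar mazes, under a fixed distribution of initial states, and for advisors that stay active after their fruit is eaten. It also remains open whether one advisor for every pair or triple of locations suffices for a constant price.

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{th:ego}}
\label{app:ego}
Let $\Delta=|\mathcal{A}|$ and $\Phi(v)=\sum_{j\in S}\gamma^{d(v,j)}$, so that the aggregator maximises $\Phi(v^a)$. Assign each fruit to an action that starts a shortest path to it. Some action receives at least a fraction $1/\Delta$ of $\Phi(v)$. It brings its own fruits one step closer, and the others at most one step further. Every step therefore multiplies $\Phi$ by at least
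\[
\mu=\frac1{\Delta\gamma}+\frac{(\Delta-1)\gamma}{\Delta}
=1+\frac{(1-\gamma)(1-(\Delta-1)\gamma)}{\Delta\gamma}>1 .
\]
At most $\Delta(\Delta-1)^{i-1}$ cells lie at distance $i\ge1$ from a given cell, so $\Phi\le\Phi_0:=1+\Delta\gamma/(1-(\Delta-1)\gamma)$. If the nearest fruit is at distance $\delta\ge1$, then $\Phi\ge\gamma^\delta$. Some fruit is thus eaten within $C\delta$ steps, where $C=\ln(\Phi_0/\gamma)/\ln\mu$. For $\gamma=\Delta^{-2}$ we have $\mu\ge\Delta\ge\Phi_0$, so $C\le3$.

Let $v_0=v$, and let $v_1,\dots,v_n$ be the fruits in the order eaten, with $n\le k$. For $i<n$, let $\delta_i$ be the distance from $v_i$ to $\{v_{i+1},\dots,v_n\}$. Then $\delta_i\le\OPT$, and $d(v_i,v_{i'})\ge\min(\delta_i,\delta_{i'})$ for $i\ne i'$. An optimal walk visits the $m$ points with the largest $\delta_i$, so for $m\ge2$ the $m$-th largest is at most $\OPT/(m-1)$. Hence $\sum_i\delta_i\le(2+\ln k)\OPT$. \qed

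\subsection{Proof of Theorem~\ref{th:oneway}}
\label{app:oneway}
Suppose for a contradiction that every state with between $1$ and $3L^2$ fruits has an obedient collecting walk of length less than $\frac{\rho}{12}\OPT_G$. A small enough perturbation of the rule keeps obedient walks obedient. We may thus assume that, for each $e$, distinct vertex sets $S$ have distinct sums $\sum_{j\in S}|z_e(j)|$. We use the integer parameters
\[
R=4L,\qquad s=L^{0.9},\qquad M=L^2,\qquad \kappa=\log_2M,\qquad \tau=10\log_2L .
\]

\textbf{Weights} --
Let $j$ be within distance $R$ of an endpoint of an edge $e$, and orient $e$ towards $j$. From the tail of $e$, an obedient walk of length less than $\frac\rho{12}(R+1)$ collects $\{j\}$. This walk and the shortest path together have fewer edges than the girth, so their union is a tree. The walk therefore crosses $e$, and $z_e(j)>0$. We call this number the \emph{weight} $w_e(j)$. It is attached to the undirected edge, and we put $w_e(C)=\sum_{j\in C}w_e(j)$.

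Lift the weights to the universal cover $\TT$ of $G$, which is the cubic tree. They are invariant under deck transformations. By the girth assumption, balls of radius $10L$ in $\TT$ project injectively to $G$. From now on we work in $\TT$, and $B(v,r)$ denotes a ball there.

Given a set of fruits $S$, an edge \emph{points} to the side on which $S$ has the larger total weight. Obedient walks cross edges only in the direction in which they point. Since a collecting walk must take a first step, there is no attractor:
\begin{equation}
\text{if } v\notin S\subseteq B(v,R)\text{ and }1\le|S|\le3M,\text{ then some edge at $v$ points away from $v$.}
\tag{A}\label{eq:A}
\end{equation}

\textbf{A common scale} --
A \emph{claim} is a pair $(e,C)$, where $C$ is a set of between $1$ and $M$ vertices, all on one side of the edge $e$ and within distance $R$ of the endpoint on that side. We write $j$ for the set $\{j\}$.

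\begin{lemma}
\label{lem:levels}
There is a real function $H$ on claims with the following properties.
\begin{enumerate}
\item[(a)] $H(e,C)<H(e,C')$ if and only if $w_e(C)<w_e(C')$.
\item[(b)] If $(e,C)$ is a claim and an edge $e'\ne e$ separates $e$ from $C$, then $H(e,C)<H(e',C)$.
\item[(c)] For each deck transformation $g$, there is an increasing bijection $\chi_g$ of $\RR$ such that $H(ge,gC)=\chi_g(H(e,C))$ for all claims.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a vertex $v$. Consider the finitely many claims $(e,C)$ in which $e$ is incident to $v$, and $C\subseteq B(v,R)$ lies in one of the three branches of $\TT-v$. Let $e_C$ be the edge at $v$ that leads to $C$. If $e\ne e_C$, call $(e_C,C)$ the \emph{parent} of $(e,C)$. We will list these claims so that those on each edge appear by decreasing weight, and every claim appears after its parent.

Suppose that a partial list cannot be extended. For each edge $e$ with unlisted claims, let $(e,C_e)$ be the heaviest of them. It has an unlisted parent $(\pi(e),C_e)$, with $\pi(e)\ne e$. A parent has no parent of its own, so it is not the heaviest unlisted claim on its edge:
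\[
w_{\pi(e)}(C_{\pi(e)})>w_{\pi(e)}(C_e).
\]
The map $\pi$ has a cycle $Z$ of length two or three. Take $S=\bigcup_{e\in Z}C_e$. For $e\in Z$, the fruits beyond $\pi(e)$ are exactly $C_e$, while $C_{\pi(e)}$ is on the side of $v$. Thus $\pi(e)$ points to $v$. An edge at $v$ outside $Z$ has no fruit beyond it, so it also points to $v$. This contradicts \eqref{eq:A}, and the list can be completed.

Give the listed claims decreasing real values. By interpolation, the value of $(e,C)$ is $\varphi_{v,e}(w_e(C))$ for some increasing bijections $\varphi_{v,e}$ of $\RR$. The deck group acts freely on vertices, so these maps can be chosen with $\varphi_{gv,ge}=\varphi_{v,e}$.

Fix a vertex $o$. Since $\TT$ is a tree, there are unique increasing bijections $\psi_x$, one for each vertex or edge $x$, such that $\psi_o$ is the identity and $\psi_e=\psi_v\circ\varphi_{v,e}$ whenever $v\in e$. Define
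\[
H(e,C)=\psi_e(w_e(C)).
\]
Property (a) is immediate. For adjacent $e$ and $e'$, property (b) says that a claim has a lower value than its parent. The general case follows along the path from $e$ to $e'$. Finally, the family $x\mapsto\psi_{gx}$ satisfies the same relations at incident pairs, so $\psi_{gx}=\psi_{go}\circ\psi_x$. This gives (c).
\end{proof}

The function $H$ need not descend to $G$, since only its order is invariant. The next lemma controls the resulting drift.

\textbf{Drift along a random path} --
A \emph{random path} of length $n$ is a lift to $\TT$ of a uniformly random non-backtracking walk of length $n$ in $G$. We only consider events invariant under deck transformations, so the choice of lift does not matter. Subpaths and reversals of random paths are random paths.

Let $P$ be the transition matrix of the non-backtracking walk on the directed edges of $G$. By \citet[Proposition~3.1]{Lubetzky2016}, the matrix $2P$ is unitarily similar to a block diagonal matrix. The blocks are the entry $2$, for the constant functions, entries $\pm1$, and upper triangular $2\times2$ blocks. In each $2\times2$ block, the off-diagonal entry has modulus less than $4$, and the diagonal entries solve $\theta^2-\lambda\theta+2=0$ for an eigenvalue $\lambda\ne3$ of $G$. Here $|\lambda|\le2\sqrt2$, so $|\theta|=\sqrt2$. Therefore
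\begin{equation}
\|P^tf\|_2\le(1+3t)\,2^{-t/2}\,\|f\|_2\qquad\text{for every $f$ of mean zero.}
\label{eq:mix}
\end{equation}

\begin{lemma}
\label{lem:drift}
Let $m$ be a real function on the vertices of $\TT$ such that the relation $m(x)\le m(y)$ is invariant under deck transformations. Put $D_r(v)=\min_{x\in B(v,r)}m(x)$. For a random path $X_0,\dots,X_n$ with $1\le n\le2L$, and any integer $r\ge0$,
\[
\PP\big[D_{r+s}(X_0)>D_r(X_n)\big]\le 16\tau^2n^{1.6}/s^2 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_r(x,y)$ be the least integer $i\ge0$ with $D_{r+i}(x)\le D_r(y)$. Inclusion of balls gives $\Lambda_r(x,y)\le d(x,y)$. Define
\[
\sigma_n^2=\sup_{r\ge0}\EE\big[\Lambda_r(X_0,X_n)^2\big].
\]
Then $\sigma_n\le n$ and $\sigma_{n+1}\le\sigma_n+1$. By reversal, $\Lambda_r(X_0,X_n)=0$ with probability at least $1/2$. The Cauchy--Schwarz inequality then gives
\begin{equation}
\EE[\Lambda_r(X_0,X_n)]\le\sigma_n/\sqrt2 .
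\label{eq:half}
\end{equation}

Fix $r$, and consider a random path of length $2n+\tau$, where $1\le n\le L$. Let
\[
J=\Lambda_r(X_{n+\tau},X_{2n+\tau}),\qquad I_b=\Lambda_{r+b+\tau}(X_0,X_n)\quad(0\le b\le n).
\]
Chaining the defining inequalities gives $\Lambda_r(X_0,X_{2n+\tau})\le I_J+\tau+J$.

The variable $(I_b+b)^2$ is at most $4n^2$ and depends on the first $n$ edges. The event $J=b$ depends on the last $n$ edges. By the Markov property and \eqref{eq:mix}, the covariance of this variable with the indicator of this event is $O(n^2\tau L^{-5})$. Summed over $b$, this is at most $1$ for large $L$. Using \eqref{eq:half} twice,
\[
\EE[(I_J+J)^2]\le1+\sum_b\PP[J=b]\,\big(\sigma_n^2+\sqrt2\,\sigma_nb+b^2\big)\le1+3\sigma_n^2 .
\]
Thus $\sigma_{2n+\tau}\le\sqrt3\,\sigma_n+\tau+1$.

Put $\sigma'_n=\sigma_n+2(\tau+2)$. For $n\le\tau+1$ we have $\sigma'_n\le3(\tau+2)$. For $\tau+2\le n\le2L$, the inequalities above give $\sigma'_n\le\sqrt3\,\sigma'_{\lfloor(n-\tau)/2\rfloor}$. Since $\sqrt3<2^{0.8}$, induction yields $\sigma'_n\le3(\tau+2)n^{0.8}\le4\tau n^{0.8}$. The lemma follows from Markov's inequality applied to $\Lambda_r(X_0,X_n)^2$.
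\end{proof}

\textbf{Light sets} --
For an integer $1\le r\le L$, define
\[
m_r(v)=\min\ \max\{H(e,C),H(e,C')\},
\]
where the minimum is over the edges $e$ at $v$ and the sets $C,C'\subseteq B(v,r+8\tau)$ of size $M$ that lie on opposite sides of $e$. By Lemma~\ref{lem:levels}(c), Lemma~\ref{lem:drift} applies to $m_r$. Call $v$ \emph{$r$-regular} if
\[
m_r(v)<H(e,j)\qquad\text{for every edge $e$ at $v$ and every } j\in B(v,r).
\]

\begin{lemma}
\label{lem:light}
A lift of a uniformly random vertex of $G$ fails to be $r$-regular with probability at most $4L^{-8}$.
\end{lemma}

\begin{proof}
For a directed edge $e$, let $A_i(e)$ be the set of vertices on the side of its head that are within distance $i$ of its tail. Put $\alpha_i(e)=\min_{j\in A_i(e)}H(e,j)$. Call $e$ \emph{$i$-good} if
\[
\alpha_{i+2\tau+1}(\bar e)<\alpha_i(e).
\]
We only use $1\le i\le2L$, so all distances below are at most $R$.

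\emph{Step 1: a random directed edge fails to be $i$-good with probability at most $2^{-\tau}/3$.}
Fix a vertex $o$. Consider the $3\cdot2^\tau$ edges directed away from $o$ whose tails are at distance $\tau$ from $o$. Let $e^*$ minimise $\alpha_i$ among them, and let $j$ attain $\alpha_i(e^*)$. For any other such edge $e$, we have $j\in A_{i+2\tau+1}(\bar e)$, and $e^*$ separates $e$ from $j$. By Lemma~\ref{lem:levels}(b),
\[
H(e,j)<H(e^*,j)\le\alpha_i(e).
\]
So all these edges but at most one are $i$-good. The bound follows because the last edge of a random path of length $\tau+1$ is uniformly distributed.

\emph{Step 2: merging light vertices.}
Let $F(e)$ be the set of the $2^\kappa=M$ directed edges that begin a directed path of $\kappa+1$ edges ending with $e$. Suppose that they are all $(i+\kappa)$-good. We show that there is a set $C\subseteq A_{i+2\kappa+2\tau+1}(\bar e)$ of size $M$ with $H(e,C)<\alpha_i(e)$.

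Let $j$ attain $\alpha_i(e)$. For each $f\in F(e)$ we have $j\in A_{i+\kappa}(f)$, so some $t_f\in A_{i+\kappa+2\tau+1}(\bar f)$ satisfies $w_f(t_f)<w_f(j)$. These vertices lie in disjoint branches. Let $C$ be the set of all of them.

For an edge $f$ on the paths from $F(e)$ to $e$, let $C_f$ be the part of $C$ on the side of its tail. We prove $w_f(C_f)<w_f(j)$ by induction towards $e$. It holds on $F(e)$. Suppose that it holds for the two edges that enter the tail $x$ of $f$. With the fruit set $C_f\cup\{j\}$, both of these edges point to $x$. By \eqref{eq:A}, $f$ points away from $x$, which is the desired inequality. The case $f=e$ completes this step.

\emph{Step 3.}
Put $r'=r+2\tau+2$. Suppose that each of the six directed edges $e$ incident to $v$ is $(r+1)$-good, and that every edge of each $F(e)$ is $(r'+\kappa)$-good. By Step~1, this fails with probability at most $6(M+1)2^{-\tau}/3\le4L^{-8}$.

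Let $(e,j)$ minimise $H(e,j)$ over the edges $e$ at $v$ and $j\in B(v,r)$, and orient $e$ towards $j$. Then $\alpha_{r+1}(e)\le H(e,j)$. Since $e$ is $(r+1)$-good, both $\alpha_{r'}(e)$ and $\alpha_{r'}(\bar e)$ are at most $H(e,j)$. Step~2, applied to $e$ and $\bar e$, gives a set of size $M$ on each side of $e$ whose $H$-value is below $H(e,j)$. Both sets lie within distance $r+4\tau+2\kappa+4\le r+8\tau$ of $v$. Hence $v$ is $r$-regular.
\end{proof}

\textbf{Myopia} --
The next lemma is the converse announced in the introduction.

\begin{lemma}
\label{lem:myopia}
Let $K\le L^{0.01}$. Let $b_1,\dots,b_K$ be distinct integers in $(0,L)$, and let $r_1,\dots,r_K$ be integers in $[1,L]$. There are a path $X_0,\dots,X_L$, called the spine, and vertices $t_1,\dots,t_K$ off the spine, such that for every $q$:
\begin{enumerate}
\item[(i)] the spine vertex nearest to $t_q$ is $X_{b_q}$, and $d(X_{b_q},t_q)\le r_q+6s$;
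\item[(ii)] for every spine vertex $y$, every edge $e$ at $y$, and every $j\in B(y,r_q)$, we have $w_e(j)>K\,w_e(t_q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a random path as the spine. From each $X_{b_q}$, leave by the third edge and continue at random, without backtracking, to a vertex $Y_q$ at distance $3s$.

For each $i$, the path from $X_i$ to $Y_q$ is a random path of length at most $2L$. Indeed, given its portion on the spine, the edge by which it leaves the spine is uniform among the possible continuations. Apply Lemma~\ref{lem:drift} to the reverse of this path, with $m=m_{r_q}$ and $r=s$, for every $q$ and every $i\in\{0,s,2s,\dots,L\}$. The total failure probability is at most
\[
K\,(L/s+1)\cdot16\tau^2(2L)^{1.6}/s^2=O(\tau^2L^{-0.09}).
\]
By Lemma~\ref{lem:light}, the probability that some spine vertex is not $r_q$-regular for some $q$ is $O(KL^{-7})$. For large $L$ we can fix an outcome with no failure of either kind.

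Fix $q$, and let $x$ minimise $m_{r_q}$ on $B(Y_q,2s)$. The balls $B(X_i,s)$ used above cover the spine, so $m_{r_q}(x)\le m_{r_q}(y)$ for every spine vertex $y$. The vertex $x$ lies in the side branch at $X_{b_q}$, at distance between $s$ and $5s$ from the spine.

Take an edge $e^*$ at $x$ and two sets that attain $m_{r_q}(x)$. Let $C$ be the set that $e^*$ separates from the spine. Its vertices are within distance $5s+r_q+8\tau\le r_q+6s$ of $X_{b_q}$, so they all satisfy (i). For $y,e,j$ as in (ii), the pair $(e,C)$ is a claim, and
\[
H(e,C)<H(e^*,C)\le m_{r_q}(x)\le m_{r_q}(y)<H(e,j).
\]
Hence $w_e(C)<w_e(j)$.

For each of the $2L+3$ edges $e$ that touch the spine, fewer than $K$ vertices $t\in C$ have $w_e(t)>w_e(C)/K$. Since $M>K(2L+3)$, some $t_q\in C$ satisfies $K\,w_e(t_q)\le w_e(C)$ on all these edges. This proves (ii).
\end{proof}

\textbf{The hard state} --
Put $h_i=L\rho^{\,i-\rho-1}$ for $0\le i\le\rho$. For $1\le i\le\rho$, \emph{pass} $i$ is the list of the odd multiples of $h_i$ in $(0,L)$, in increasing order if $i$ is odd and in decreasing order otherwise. It has $L/(2h_i)$ entries. Let $b_1,\dots,b_K$ be the concatenation of the passes $1,\dots,\rho$, and let $b_0=0$. These integers are distinct because $\rho$ is even, and $K\le\rho^\rho=L^{0.01}$.

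If index $q$ belongs to pass $i$, then $|b_q-b_{q-1}|\le2h_i$, and $b_q$ lies strictly between $b_{q-1}$ and every later entry of that pass. For such $q$, put
\[
r_q=4h_{i-1}+6s(q-1).
\]
Since $6sK\le6\rho^{91\rho}\le h_0$, we have $r_q+6s\le5h_{i-1}$. Apply Lemma~\ref{lem:myopia}, and consider the state with the walker at $t_0:=X_0$ and fruits at $t_1,\dots,t_K$. One trip along the spine, with a detour for each fruit, shows that
\[
\OPT_G\le L+2\sum_{i=1}^{\rho}\frac{L}{2h_i}\cdot5h_{i-1}=6L .
\]

We now show that an obedient walk collects the fruits in the order $t_1,\dots,t_K$. Suppose that the walker is at $t_{q-1}$ and that the remaining fruits are $t_q,\dots,t_K$, where $q$ belongs to pass $i$. The path from $t_{q-1}$ to $t_q$ contains no other remaining fruit, and all the fruits are within distance $2L$ of each of its vertices. We claim that every edge touching this path points to the side containing $t_q$. There are three parts of the path to check.

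\emph{The side branch of $t_{q-1}$.} If $q>1$, each edge at a vertex of this part has all the remaining fruits on one side, so the claim holds.

\emph{The spine.} Let $y$ be a spine vertex from $X_{b_{q-1}}$ to $X_{b_q}$ inclusive, and let $e$ be an edge at $y$. Suppose that $e$ separates $t_q$ from some $t_p$ with $p>q$. If $p$ belongs to a later pass, then
\[
d(y,t_q)\le2h_i+5h_{i-1}\le4h_i\le r_p .
\]
If $p$ belongs to pass $i$, then the path from $t_q$ to $t_p$, which contains $e$, meets this part of the spine only at $X_{b_q}$. So $y=X_{b_q}$, and $d(y,t_q)\le r_q+6s\le r_p$. In both cases Lemma~\ref{lem:myopia}(ii) gives $w_e(t_p)<w_e(t_q)/K$. Thus $t_q$ outweighs all the fruits on the other side of $e$ together.

\emph{The side branch of $t_q$.} Proceed by induction from the spine. At a vertex before $t_q$, the edge of arrival points to that vertex. So does the edge off the path, which has no fruit beyond it. By \eqref{eq:A}, the third edge points onwards to $t_q$. At $t_q$ itself, the edge of arrival and the two edges with no fruit beyond them all point to $t_q$.

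This proves the claim. The walker must therefore follow the path to $t_q$, and cannot leave without collecting it. Every obedient collecting walk has length at least
\[
\sum_{i=1}^\rho(L-2h_i)\ \ge\ \frac{\rho L}{2}\ \ge\ \frac{\rho}{12}\,\OPT_G ,
\]
which contradicts our assumption. \qed

\subsection{Proof of Theorem~\ref{th:ext}}
\label{app:ext}
Choose $\rho$ and $G$ as in the proof of Theorem~\ref{th:main}, and let $n$ be the number of vertices of $G$. Attach to each vertex a dead end of $a=nN^2+1$ cells. Replace each edge by a corridor of length $\ell\ge2ak$, where $\ell$ is chosen below.

Given an $N$-grouped advice, choose one cell in each dead end so that no advisor watches two chosen cells. This can be done greedily, since each choice excludes at most $N^2$ cells. We put fruits only on the chosen cells, and name each by its vertex of $G$. On these states the total advice has the form $\sum_{j\in S}Q_j$. For a state $(v,S)$ of $G$ with $1\le|S|\le k$, the optimal time in the maze is at most
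\[
\ell\,\OPT_G(v,S)+2ak\le2\ell\,\OPT_G(v,S).
\]

Number the cells of a directed corridor $e$ from $0$ to $\ell$, and define a one-way rule by
\[
z_e(j)=\sum_{i=1}^{\ell-1}\big(Q_j(i,\text{forward})-Q_j(i,\text{backward})\big).
\]
Under $f_\Sigma$, with ties removed as in Section~\ref{sec:model}, a corridor is crossed only if forward is strictly preferred in all its interior cells. The crossings thus form an obedient walk, and Theorem~\ref{th:oneway} gives a price of at least $\rho/24$.

For the Boltzmann aggregator, we show that disobedient crossings are rare. Suppose that the agent enters corridor $e$ while $\sum_{j\in S}z_e(j)\le0$. Let $p$ be the probability that it leaves by the far end. Let $t$ be the expected duration of the attempt, including the entering step. By Wald's identity, $t/p$ is the expected hitting time of $\ell$ for the walk started and reflected at $0$.

Put $\omega_0=1$. For $1\le i<\ell$, let $\omega_i/\omega_{i-1}$ be the ratio of the backward to the forward probability at cell $i$. Then $\omega_{\ell-1}=\exp(-\sum_{j\in S}z_e(j))\ge1$. The hitting time formula for birth-and-death chains gives
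\[
\frac tp\ \ge\ \sum_{0\le i\le i'<\ell}\frac{\omega_{i'}}{\omega_i}\ =:\ \beta\ell .
\]
The terms with $i=0$ show that $\sum_i\omega_i\le\beta\ell$. Those with $i'=\ell-1$ show that $\sum_i1/\omega_i\le\beta\ell$. So at least $\ell/2$ indices satisfy $1/(4\beta)\le\omega_i\le4\beta$. They form at least $\ell^2/8$ pairs $i\le i'$, each contributing at least $1/(16\beta^2)$ to the sum. Hence $\beta^3\ge\ell/128$, and $p\le6\ell^{-4/3}t$.

Attempts occupy disjoint time intervals. Summing over them, the expected number of disobedient crossings in an episode of duration $T$ is at most $6\ell^{-4/3}\EE[T]$.

Suppose that the price is less than $\rho/48$. From every state of $G$ with between $1$ and $k$ fruits, we then have $\EE[T]<\frac{\rho}{24}\ell\,\OPT_G$. Since $\OPT_G\le2n$, a choice of $\ell>(\rho n)^3$ makes the probability of a disobedient crossing less than $1/2$. Also, $T\le2\EE[T]$ with probability at least $1/2$. Some run therefore gives an obedient collecting walk in $G$ of length less than $\frac{\rho}{12}\OPT_G$. This holds for every such state, which contradicts Theorem~\ref{th:oneway}. \qed

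\end{document}
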